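# Recovering the law of returns from the optimal policy of a consumption-investment problem

Claude

*Autonomous unpublished manuscript*

A discounted consumption-investment problem is considered in which a known concave, unbounded production function acts on wealth and the investment is multiplied by a random return. In the two classical solvable cases (logarithmic utility with power production, and power utility with linear production) the optimal policy depends on at most one moment of the return. It is proved that these are the only cases in which finitely many generalized moments suffice for all discount factors in an interval. Next, suppose that at zero or at infinity the production function satisfies the Inada condition and the utility is $o(|\ln a|)$. Under a mild moment condition, the utility and the optimal policy then determine the discount factor and the entire law of the return. Here $o$ cannot be replaced by $O$. If the utility is unknown, but is bounded and isoelastic at that end up to an error of power order, then under further growth and non-degeneracy conditions the policy determines the utility as well.

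*Keywords:* discounted Markov decision processes, stochastic Euler equation, consumption and investment problems, inverse optimal control, identification

*Classification:* 90C40, 93E20, 91B62

## 1. INTRODUCTION

The subject of this paper is an inverse question about the model of Cruz-Suárez, Montes-de-Oca and Zacarías [9]. An investor with wealth $x_t$ produces $h(x_t)$, consumes $a_t$, and begins the next period with $\xi_t(h(x_t)-a_t)$. The returns $\xi_t$ are independent with law $\mu$, and the utility $U(a_t)$ is discounted by a factor $\alpha$.

Two examples, going back to [4] and [14], are solved in [9]. For logarithmic utility and power production, the optimal policy does not depend on $\mu$. For power utility and linear production, it depends on one moment of $\mu$. This suggests asking *how much of $\mu$ can be read from the optimal policy in general*. Only the decision rule is observed, not the realized returns, so $\mu$ may be a subjective belief.

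In the model of [9] the noise multiplies the investment before production takes place. The Euler Equation (EE) is therefore a multiplicative convolution equation for the measure $\alpha\mu$. Three results are drawn from this. In all of them $h$ is known, smooth, concave and increasing from $0$ to $\infty$, and $U$ is smooth, strictly concave and satisfies the Inada conditions.

Firstly, the two examples are characterized. Let $\alpha$ range over an open interval, and $\mu$ over the smooth densities with a given compact interval as support, the values being finite. The optimal policy is a function of $\alpha$ and finitely many expectations $E[g_j(\xi)]$ only in the two cases above, with negative powers allowed in the utility (Theorem 5.1).

Secondly, suppose that $h'(0)=\infty$ and $U$ is bounded below, or that $h'(\infty)=0$ and $U$ is bounded above. Then, for known $U$ and under a mild moment condition, the policy near that end of the state space determines $\alpha$ and $\mu$ (Theorem 5.5). Boundedness can be weakened to $U(a)=o(|\ln a|)$, but not to $O(|\ln a|)$. The reason for identification is that the value function cannot approach its limit at a power rate, whereas a non-trivial convolution equation would force it to do so.

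Thirdly, $U$ need not be known. Suppose that it is isoelastic at that end up to an error of power order, and that $h$ satisfies a power bound there. Then the policy still determines $\alpha$ and $\mu$. If, moreover, the elasticity of $h$ stays in a compact subset of $(0,1)$, relative risk aversion is bounded, and $\mu$ is non-degenerate with moments of all real orders, then the policy also determines $U$ up to an affine change (Theorem 5.7).

Earlier work on inverse problems mostly takes the law of the returns as given and recovers preferences, either from the policy (see [5, 6] and [8]) or as a positive eigenfunction of the EE (see [7] and [10]). The closest result on beliefs is that of Kübler and Polemarchakis [13], who identify beliefs and utility from asset demand as both prices and wealth vary. Here there is one asset, no price varies, and a single function of wealth is observed. In dynamic discrete choice, beliefs are identified in [1], while [15] shows that the discount factor is in general not identified. To the author's knowledge, the three theorems above are new.

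Section 2 recalls the dynamic programming facts which are used. Section 3 contains three lemmas on dilations. The problem is posed in Section 4, and the main results are proved in Section 5. Section 6 treats logarithmic and power utilities and gives an example showing sharpness.

## 2. MARKOV DECISION PROCESSES: BASICS

Consider a Markov decision model with Borel state space $X$, feasible action sets $A(x)$, a reward $r$ with values in $[-\infty,\infty)$, and dynamics $x_{t+1}=F(x_t,a_t,\xi_t)$. The $\xi_t$ are independent copies of a random variable $\xi$. For $\alpha\in(0,1)$ and a policy $\pi$, put
$$v(\pi,x)=E_x^\pi\Big[\sum_{t\ge0}\alpha^t r(x_t,a_t)\Big],\qquad V(x)=\sup_\pi v(\pi,x).$$

**Assumption 2.1.** For each $x\in X$, $\ \sum_{t\ge0}\alpha^t\sup_\pi E_x^\pi[r^+(x_t,a_t)]<\infty$.

The following consequences are standard (see [11], and [12] for one-sector models). The function $V$ satisfies
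$$V(x)=\sup_{a\in A(x)}\{r(x,a)+\alpha E[V(F(x,a,\xi))]\}.\tag{1}$$
A stationary policy which attains the supremum at every state is optimal. Conversely, an optimal stationary policy attains it wherever $V$ is finite.

## 3. DILATIONS: PRELIMINARY RESULTS

The *dilates* of a function $\phi$ on $(0,\infty)$ are the functions $\phi(s\,\cdot)$, $s>0$. For a finite signed measure $\nu$ on $(0,\infty)$, write
$$(\nu\star\phi)(x)=\int\phi(sx)\,\nu(ds).$$
Densities are identified with measures. The letters $c$ and $C$ denote positive constants which may change from line to line.

An *end* is a point $\omega\in\{0,\infty\}$. Put $[x]=x$ if $\omega=0$ and $[x]=1/x$ if $\omega=\infty$. A function is *negligible* at $\omega$ if it is $O([x]^\eta)$ as $x\to\omega$, for some $\eta>0$.

Landau's theorem ([17], Chapter II, Theorem 5b) will be used: if the Laplace transform of a non-negative function on $[0,\infty)$ has a finite abscissa of convergence, then that real point is a singularity of the transform.

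**Lemma 3.1.** Let $\phi\ge0$ be a locally bounded Borel function which vanishes for $[x]\ge1$ and satisfies
$$\int_{[x]>r}\phi(x)\frac{dx}{x}=o(|\ln r|)\quad\text{as } r\downarrow0,\tag{2}$$
$$\int[x]^{-\eta}\phi(x)\frac{dx}{x}=\infty\quad\text{for every }\eta>0.\tag{3}$$
Suppose that $\int(s^\delta+s^{-\delta})|\nu|(ds)<\infty$ for some $\delta>0$. If $\nu\star\phi$ is negligible at $\omega$, then $\nu=0$.

*Proof.* The function $M(z)=\int[x]^z\phi(x)\,dx/x$ is a Laplace transform in the variable $-\ln[x]$. By (2) and integration by parts, it converges for $\operatorname{Re}z>0$, and $zM(z)\to0$ as $z\downarrow0$. By (3), its abscissa of convergence is $0$.

The function $\hat\nu(z)=\int[s]^{-z}\nu(ds)$ is holomorphic for $|\operatorname{Re}z|<\delta$. For $0<\operatorname{Re}z<\delta$, Fubini's theorem gives
$$G(z):=\int[x]^z(\nu\star\phi)(x)\frac{dx}{x}=\hat\nu(z)M(z),$$
with absolute convergence. Fix a small $r>0$. The part of this integral over $[x]\ge r$ then converges absolutely whenever $\operatorname{Re}z<\delta$. By negligibility, the remaining part converges absolutely for $\operatorname{Re}z>-\eta$, with some $\eta>0$. Thus $G$ is holomorphic near $0$.

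If $\nu\ne0$, then $\hat\nu\not\equiv0$, so $M=G/\hat\nu$ extends meromorphically to a neighbourhood of $0$. There is no pole at $0$, because $zM(z)\to0$. This contradicts Landau's theorem. $\square$

Let $D=x\,d/dx$. A finite-dimensional dilation-invariant space of smooth functions is invariant under $D$. By counting dimensions, it equals $\ker P(D)$, where $P$ is the characteristic polynomial of $D$ on it.

**Lemma 3.2.** Let $J$ be an open interval with compact closure in $(0,\infty)$, and let $\mathcal N$ be a subspace of finite codimension in $C_c^2(J)$. There is a polynomial $P\neq0$ such that every continuous $\phi$ with $\nu\star\phi=0$ for all $\nu\in\mathcal N$ belongs to $\ker P(D)$.

*Proof.* The smooth solutions $\phi$ form a space invariant under dilations and under $D$. Their restrictions to $J$ annihilate $\mathcal N$, so these restrictions form a finite-dimensional space. Let $P$ be the characteristic polynomial of $D$ on it. Every smooth solution satisfies $P(D)\phi=0$ on $J$, and therefore everywhere, by dilation.

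A continuous solution is a locally uniform limit of smooth solutions $\zeta\star\phi$, with $\zeta$ a mollifier. Since $\ker P(D)$ is finite-dimensional, it contains the limit. $\square$

The next lemma is in the spirit of Lie's classification of vector fields on the line.

**Lemma 3.3.** Let $\mathcal E$ be a finite-dimensional dilation-invariant space of real smooth functions, containing the constants and a function with positive derivative. Let $k$ be an increasing homeomorphism of $(0,\infty)$ such that $\Phi\circ k\in\mathcal E$ for all $\Phi\in\mathcal E$. Then $k(x)=cx^\theta$. Moreover, $\theta=1$ unless $\mathcal E$ consists of polynomials in $\ln x$.

*Proof.* Use the variable $\ell=\ln x$, put $K(\ell)=\ln k(e^\ell)$, and complexify $\mathcal E$. Composition with $K$ is injective, hence bijective, on $\mathcal E$. Take $\Phi_0\in\mathcal E$ with $\Phi_0'>0$. Then $K=\Phi_0^{-1}\circ(\Phi_0\circ K)$ is smooth. So is $K^{-1}$, and therefore $K'>0$.

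Let $\mathcal G$ be the space of functions $g$ such that $g\Phi'\in\mathcal E$ for all $\Phi\in\mathcal E$. It is contained in $\mathcal E/\Phi_0'$, so it is finite-dimensional. It is invariant under translations and complex conjugation, and it contains $1$. It also contains $1/K'$, because $(\Phi\circ K)'/K'=\Phi'\circ K$.

Both $\mathcal E$ and $\mathcal G$ are spanned by monomials $\ell^je^{\beta\ell}$. With each monomial, they contain those with the same $\beta$ and smaller $j$. Let $\Lambda$ be the set of exponents $\beta$ occurring in $\mathcal E$.

Suppose that $e^{\kappa\ell}\in\mathcal G$ for some $\kappa\ne0$. Then $\beta\in\Lambda\setminus\{0\}$ implies $\beta+\kappa\in\Lambda$, so $\Lambda=\{0,-\kappa,\dots,-n\kappa\}$. Since $\kappa\notin\Lambda$, it follows that $\ell\notin\mathcal E$, and hence $n\ge1$. Thus $\kappa$ is determined by $\Lambda$, and by conjugation it is real.

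Now $\ell e^{\kappa\ell}\notin\mathcal G$, because $\ell e^{\kappa\ell}(e^{-\kappa\ell})'=-\kappa\ell$. Also $\ell\notin\mathcal G$, because $\ell\,d/d\ell$ raises the degree of any polynomial multiplying $e^{-\kappa\ell}$. Consequently $1/K'=b_0+b_1e^{\kappa\ell}$, where $b_0,b_1\ge0$ by positivity. If $b_1>0$, then $K$ is bounded on a half-line, which is impossible. So $K'$ is constant.

If no such $\kappa$ exists, then $\mathcal G$ consists of polynomials. It does not contain $\ell^2$, because $\ell^2d/d\ell$ raises the degree of every non-constant monomial. So $1/K'$ is affine and positive, and again it is constant.

In both cases $K(\ell)=\theta\ell+\ln c$. Finally, $\theta\Lambda=\Lambda$, so $\theta=1$ or $\Lambda=\{0\}$. $\square$

## 4. CONSUMPTION-INVESTMENT PROBLEM

The Consumption-Investment Problem (CIP) has $X=[0,\infty)$, $A(x)=[0,h(x)]$, reward $U(a)$, and dynamics
$$x_{t+1}=\xi_t(h(x_t)-a_t).$$
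The law $\mu$ of $\xi$ is a probability measure on $(0,\infty)$, not necessarily with a density. The pair $(\alpha,\mu)$ is identified with the measure $\lambda=\alpha\mu$. The following two assumptions are in force from now on.

**Assumption 4.1.** The function $h$ is continuous and concave on $X$, and $C^1$ with $h'>0$ on $(0,\infty)$. Moreover, $h(0)=0$ and $h(\infty)=\infty$.

**Assumption 4.2.** The function $U$ is $C^1$ and strictly concave on $(0,\infty)$, with $U'(0)=\infty$ and $U'(\infty)=0$. The inverse of $U'$ is denoted by $u$.

Values at the ends are understood as limits and may be infinite.

**Definition 4.3.** The measure $\lambda$ is *admissible* if Assumption 2.1 holds and $V>-\infty$ on $(0,\infty)$. It is *regular* if, in addition,
$$E\big[(1+|V(\xi)|)(\xi^\delta+\xi^{-\delta})\big]<\infty\quad\text{for some }\delta>0.$$

With $W=\lambda\star V$, equation (1) becomes
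$$V(x)=\sup_{0\le i\le h(x)}\{U(h(x)-i)+W(i)\}.\tag{4}$$
The next lemma collects known facts (compare [9] and [12]). A proof under the present assumptions is included.

**Lemma 4.4.** Let $\lambda$ be admissible.

a) $V$ and $W$ are finite, strictly increasing, strictly concave and $C^1$ on $(0,\infty)$. At each end, $V(\omega)=U(\omega)/(1-\alpha)$.

b) There is a unique optimal stationary policy $f$. Both $f$ and $k=h-f$ are increasing homeomorphisms of $(0,\infty)$.

c) The functions $m=DV$ and $q=DW$ satisfy
$$m(x)=xh'(x)U'(f(x)),\qquad q(k(x))=k(x)U'(f(x)),\tag{5}$$
and the EE
$$q=\lambda\star m.\tag{6}$$

*Proof.* Consuming extra output at once shows that $V$ is strictly increasing. Mixing investment plans driven by the same shocks shows that it is concave. By (4),
$$U(h(x)/2)+W(h(x)/2)\le V(x)\le U(h(x))+W(h(x)).$$
Hence $W$ is finite, and $V(\omega)=U(\omega)$ if the latter is infinite. If $U(\omega)$ is finite, so is $V(\omega)$, because $U(0)\le(1-\alpha)V\le U(\infty)$. Monotone convergence then gives $V(\omega)=U(\omega)+\alpha V(\omega)$.

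The supremum in (4) is therefore attained, at a unique point $k(x)$. Optimal consumption processes from different initial states have different values, so mixing them shows that $V$, and hence $W$, is strictly concave.

Since $U'(0)=\infty$, it follows that $f(x)>0$. Also $k(x)>0$. Indeed, either $W(0)=-\infty$, or one may take $U(0)=0$, and then $W(i)\ge\alpha E[U(h(\xi i))]$ has infinite slope at $0$.

The concave function $V$ is touched from below at $x$ by $y\mapsto U(h(y)-k(x))+W(k(x))$. So it is differentiable, with $V'(x)=h'(x)U'(f(x))$, as in [3]. Monotone convergence of difference quotients gives (6). The first-order condition $U'(f)=W'(k)$ completes (5), and it can be written as
$$h(x)=k(x)+u\big(q(k(x))/k(x)\big).\tag{7}$$
The map $i\mapsto i+u(W'(i))$ is continuous and strictly increasing, and by (7) its range is $(0,\infty)$. Thus $k$ is a homeomorphism. Finally, $f=u\circ W'\circ k$ is continuous and strictly increasing. It tends to $0$ at $0$, and it is unbounded because $V(\infty)=U(\infty)/(1-\alpha)$. $\square$

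By (5), $U$ and $f$ determine both $m$ and $q$. Concavity also gives
$$0<m(x)\le2\big(V(x)-V(x/2)\big),\tag{8}$$
and likewise for $q$ and $W$. The next assumption is used only where it is cited.

**Assumption 4.5.**

a) $0<\gamma_1\le xh'(x)/h(x)\le\gamma_2<1$ for all $x>0$.

b) $a^RU'(a)$ is non-decreasing for some $R>0$ (bounded relative risk aversion).

c) $E[\xi^t]<\infty$ for every real $t$.

### 4.1. Remarks about the CIP

1. Concavity gives $h(1)\min(1,x)\le h(x)\le h(1)\max(1,x)$. Hence, if $E|\ln\xi|<\infty$,
$$E_x^\pi[\ln^+a_t]\le\ln^+x+C(t+1),\qquad E_x^{h/2}[\ln^-a_t]\le\ln^-x+C(t+1).\tag{9}$$
Here $\pi$ is any policy, and $h/2$ is the policy which consumes half of the output.

2. An admissible $\lambda$ with compact support in $(0,\infty)$ is regular.

3. Assumption 4.5, which allows lognormal returns, implies regularity. Indeed, it gives
$$c\min(1,x^{\gamma_2})\le h(x)\le C(1+x^{\gamma_2}),\qquad -C(1+a^{-R})\le U(a)\le C(1+a).$$
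As $\gamma_2<1$, every policy satisfies $E[x_{t+1}]\le\frac12E[x_t]+C$, and the policy $h/2$ satisfies $E[x_{t+1}^{-R}]\le\frac12E[x_t^{-R}]+C$. Therefore Assumption 2.1 holds, and
$$-C(1+x^{-R})\le V(x)\le C(1+x).\tag{10}$$

4. If $m(x)=cx^\rho$, then (5) and (6) give
$$\big(k(x)/x\big)^{1-\rho}=\alpha E[\xi^\rho]\,h'(x).\tag{11}$$

## 5. MAIN RESULTS ABOUT THE CIP

Let $I\subset(0,1)$ and $J$ be non-empty open intervals, where $J$ has compact closure in $(0,\infty)$. Let $\mathcal D$ be the set of $\lambda=\alpha\mu$ such that $\alpha\in I$ and $\mu$ has a $C^2$ density which is positive on $J$ and zero elsewhere.

**Theorem 5.1.** Suppose that every $\lambda\in\mathcal D$ is admissible. The following statements are equivalent.

a) There are bounded Borel functions $g_1,\dots,g_N$ on $J$ such that, on $\mathcal D$, the optimal policy is a function of $\alpha,E[g_1(\xi)],\dots,E[g_N(\xi)]$.

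b) Up to a positive affine change of $U$, and for some $B>0$, either

- $U(a)=\ln a$ and $h(x)=Bx^\gamma$, with $0<\gamma\le1$, or
- $U(a)=a^\rho/\rho$ and $h(x)=Bx$, with $\rho<1$, $\rho\ne0$.

*Proof.* Assume b). Using saving rates as controls shows that $V(x)=V(1)+\gamma(1-\alpha\gamma)^{-1}\ln x$ in the first case, and $V(x)=V(1)x^\rho$ in the second. Then a) follows from (11).

Now assume a). Subscripts indicate dependence on $\lambda$.

*Step 1: reduction to finite dimension.* Let $\mathcal N$ consist of those $\nu\in C_c^2(J)$ which annihilate $1,g_1,\dots,g_N$. For $\lambda\in\mathcal D$, $\nu\in\mathcal N$ and small $\epsilon$, the measure $\lambda+\epsilon\nu$ lies in $\mathcal D$ and has the same optimal policy as $\lambda$. By (5) and (6), $\nu\star m_\lambda=0$.

By Lemma 3.2, all the $m_\lambda$ lie in one space $\ker P(D)$. Let $\mathcal H_\lambda$ be the span of the dilates of $m_\lambda$. It corresponds to a divisor of $P$, so only finitely many spaces $\mathcal H_\lambda$ occur.

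*Step 2: the functions $q_\lambda$ fill a set of positive outer measure.* For each of these spaces $\mathcal H$, let $\mathcal A(\mathcal H)$ be the span of the dilation operators on $\mathcal H$. If the dilates of $m$ span $\mathcal H$, then $T\mapsto Tm$ maps $\mathcal A(\mathcal H)$ onto $\mathcal H$. This map is injective because the operators commute. So both spaces have the same dimension $d$.

Write $T_\nu\phi=\nu\star\phi$. The map $\nu\mapsto T_\nu$ sends $C_c^2(J)$ onto $\mathcal A(\mathcal H)$. Indeed, a linear functional which vanishes on its range vanishes on the dilations by $s\in J$, and then on all dilations, by analyticity in $s$.

Fix $\lambda_0\in\mathcal D$ and a finite-dimensional subspace of $C_c^2(J)$ which is mapped onto each $\mathcal A(\mathcal H)$. For $\nu$ in a small ball of this subspace, $\lambda_0+\nu\in\mathcal D$. For at least one $\mathcal H$, the set of these $\nu$ with $\mathcal H_{\lambda_0+\nu}=\mathcal H$ is not Lebesgue null. Fix this $\mathcal H$. Then $\{T_\lambda:\mathcal H_\lambda=\mathcal H\}$ is not null in $\mathcal A(\mathcal H)$. Put
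$$S=\{q_\lambda:\lambda\in\mathcal D,\ \mathcal H_\lambda=\mathcal H\}\subset\mathcal H.$$

An element $q\in S$ determines $k$ by (7), then $m$ by (5), and then the operator $T$ by $Tm=q$. Let $\tilde q$ be another element of $S$. If $\tilde k(x)\ge k(x)$, then
$$W'(k(x))=U'(f(x))\le U'(\tilde f(x))=\tilde W'(\tilde k(x))\le\tilde W'(k(x)).$$
Otherwise the inequalities are reversed. In both cases
$$|\tilde m(x)-m(x)|\le\frac{xh'(x)}{k(x)}\,\big|\tilde q(k(x))-q(k(x))\big|.\tag{12}$$

Evaluating at $d$ points which determine the elements of $\mathcal H$ gives $\|\tilde m-m\|\le C\|\tilde q-q\|$, with $C$ depending on $q$. The solution $T$ of $Tm=q$ is a smooth function of $(m,q)$ on the open set where the dilates of $m$ span $\mathcal H$. Hence $\|\tilde T-T\|=O(\|\tilde q-q\|)$ as $\tilde q\to q$ in $S$.

A map from a subset of $\mathbb R^d$ to $\mathbb R^d$ with this property at every point sends null sets to null sets ([16], Lemma 7.25). So $S$ is not null.

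By Lebesgue's density theorem, after removing a null set from $S$, every point of $S$ has outer density one. Consequently, for each $q\in S$ and $\phi\in\mathcal H$, there are $q_n\in S$ with
$$n(q_n-q)\to\phi.\tag{13}$$

*Step 3: the investment functions are powers.* Let $\mathcal E=\{\Phi:D\Phi\in\mathcal H\}$. Fix $q\in S$ and $\Phi\in\mathcal E$ with $\Phi(1)=0$, and take $q_n$ as in (13) for $\phi=D\Phi$. Denote the corresponding objects by $V_n,W_n,k_n$. By (4),
$$(W_n-W)(k(x))\le V_n(x)-V(x)\le(W_n-W)(k_n(x)).$$
Put $w_n=(W_n-W)(1)$. Then $n(W_n-W-w_n)\to\Phi$ locally uniformly, and $k_n(x)\to k(x)$ by (12) and (5). Therefore $n(V_n-V-w_n)\to\Phi\circ k$ pointwise.

These functions lie in the finite-dimensional space $\mathcal E$, so $\Phi\circ k\in\mathcal E$. Since $V\in\mathcal E$, Lemma 3.3 applies. Thus every $q\in S$ has an investment function $k(x)=cx^\theta$, and $\theta=1$ unless $\mathcal E$ consists of polynomials in $\ln x$.

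*Step 4: conclusion.* By (5), distinct $q,\tilde q\in S$ have distinct investment functions. By (7), each zero of $\tilde q-q$ is a point where $k^{-1}$ and $\tilde k^{-1}$ agree.

Suppose that $\mathcal E$ does not consist of polynomials in $\ln x$. Then $k$ and $\tilde k$ are linear, so $\tilde q-q$ has no zero. By (13), no element of $\mathcal H$ takes both signs. Applying this to $\phi-tm$ for all real $t$ shows that each $\phi\in\mathcal H$ is a multiple of $m$. Hence $m(x)=cx^\rho$, where $\rho\neq0$, and $\rho<1$ by strict concavity. By (11), $h$ is linear. So is $f$, and (5) gives $U'(a)=ca^{\rho-1}$.

In the remaining case, $\mathcal H$ consists of the polynomials in $\ln x$ of degree less than $d$. Two distinct power functions agree at no more than one point, so by (13) no element of $\mathcal H$ changes sign twice. Hence $d\le2$, and the positive function $m$ is constant. By (11) with $\rho=0$, $h(x)=Bx^\theta$. Then $f$ is also a multiple of $x^\theta$, and (5) gives $U'(a)=c/a$. $\square$

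Next, conditions are given under which every regular $\lambda$ is identified.

**Assumption 5.2.** For an end $\omega$:

a) $h'(0)=\infty$ if $\omega=0$, and $h'(\infty)=0$ if $\omega=\infty$;

b) $U(a)/\ln a\to0$ as $a\to\omega$.

Let $m_0(x)=m(x)$ for $[x]<1$ and $m_0(x)=0$ otherwise. Let $\bar s$ be a median of $\mu$.

**Lemma 5.3.** Let Assumption 5.2 hold and let $\lambda$ be regular. Then $m_0$ satisfies (2) and (3), and $q-\lambda\star m_0$ is negligible at $\omega$.

*Proof.* Condition (2) states that $V(x)=o(|\ln x|)$ as $x\to\omega$. Let $\epsilon>0$. If $\omega=\infty$, then $U(a)\le\epsilon\ln^+a+C_\epsilon$. If $\omega=0$, then $U(a)\ge-\epsilon\ln^-a-C_\epsilon$. By (9) and the monotonicity of $V$, in both cases
$$|V(x)|\le\frac{\epsilon|\ln x|}{1-\alpha}+C'_\epsilon\quad\text{for }[x]<1.$$
This proves (2).

Suppose that the integral in (3) is finite for some $\eta>0$. Then $V(\omega)$ is finite, and by Lemma 4.4 a) one may normalize $U(\omega)=V(\omega)=0$. Write $|V(x)|=g([x])$. The function $g$ is positive and increasing, and $g(r)=O(r^\eta)$ as $r\downarrow0$.

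If $\omega=0$, then (4) gives $V(x)\ge W(h(x))\ge0$. If $\omega=\infty$, it gives $V(x)\le W(h(x))\le0$. In both cases
$$|V(x)|\ge\alpha E|V(\xi h(x))|\ge\frac\alpha2\,|V(\bar s\,h(x))|.$$
Choose $M$ with $M^\eta>2/\alpha$. By Assumption 5.2 a), there is $r_0>0$ such that $[\bar s\,h(x)]\ge M[x]$ for $[x]\le r_0$. Hence
$$g(r_0M^{-n})\ge(\alpha/2)^ng(r_0),\qquad n\ge1.$$
This contradicts $g(r)=O(r^\eta)$, and proves (3).

Finally, let $[i]\le1/2$ and $[si]\ge1$. Both $si$ and $si/2$ lie between $\min(s,1/2)$ and $\max(s,1)$. So $m(si)\le C(1+|V(s)|)$ by (8). By regularity,
$$0\le q(i)-(\lambda\star m_0)(i)\le C\int_{[s]\ge1/[i]}(1+|V(s)|)\,\lambda(ds)=O([i]^\delta).\qquad\square$$

In what follows, a tilde marks the objects of a second CIP with the same $h$.

**Lemma 5.4.** Let both problems satisfy Assumption 5.2 at $\omega$, with $\lambda$ and $\tilde\lambda$ regular. If $\tilde m-m$ and $\tilde q-q$ are negligible at $\omega$, then $\tilde\lambda=\lambda$.

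*Proof.* Write
$$(\tilde\lambda-\lambda)\star m_0=(\tilde\lambda\star\tilde m_0-\tilde q)+(\tilde q-q)+(q-\lambda\star m_0)+\tilde\lambda\star(m_0-\tilde m_0).$$
The first three terms are negligible, by Lemma 5.3 and the hypothesis. For small $\eta>0$, $|m_0-\tilde m_0|\le C[x]^\eta$ everywhere and $\int[s]^\eta\tilde\lambda(ds)<\infty$. So the last term is negligible too, and Lemma 3.1 applies. $\square$

**Theorem 5.5.** Let Assumption 5.2 hold. Suppose that $\alpha\mu$ and $\tilde\alpha\tilde\mu$ are regular for the same $U$ and $h$, and that their optimal policies coincide in a neighbourhood of $\omega$. Then $\tilde\alpha=\alpha$ and $\tilde\mu=\mu$.

*Proof.* By (5) and Lemma 4.4 b), $\tilde m=m$ and $\tilde q=q$ near $\omega$. Apply Lemma 5.4. $\square$

Since Lemma 5.4 tolerates negligible errors, only the asymptotic form of $U$ is needed.

**Assumption 5.6.** For an end $\omega$:

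a) Assumption 5.2 a) holds, and $[h(x)]$ is negligible at $\omega$;

b) $a^\sigma U'(a)-b$ is negligible at $\omega$, for some $b>0$ and some $\sigma$, where $0<\sigma<1$ if $\omega=0$ and $\sigma>1$ if $\omega=\infty$.

**Theorem 5.7.** Consider two problems $(U,\alpha,\mu)$ and $(\tilde U,\tilde\alpha,\tilde\mu)$ with the same $h$. Suppose that both are regular and satisfy Assumption 5.6 at $\omega$, with exponents $\sigma$ and $\tilde\sigma$.

a) If $\tilde f=f$ near $\omega$, then $\tilde\sigma=\sigma$, $\tilde\alpha=\alpha$ and $\tilde\mu=\mu$.

b) Suppose also that both satisfy Assumption 4.5 and that $\mu$ is not a point mass. If $\tilde f=f$ everywhere, then $\tilde U$ is a positive affine transform of $U$.

*Proof.* By (5), (6) and the concavity of $V$,
$$U'(f(x))=\alpha E[\xi V'(\xi k(x))]\ge cV'(y)\ge c\,h'(y)U'(h(y))\quad\text{for } y\ge\bar s\,k(x).\tag{14}$$

**a)** Both utilities are finite at $\omega$. Hence Assumption 5.2 holds, and $m$ and $q$ are bounded near $\omega$, by (8). It is claimed that, for some $\eta>0$,
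$$[f(x)]=O([x]^\eta)\quad\text{and}\quad[f(x)]=O([k(x)]^\eta)\quad\text{as }x\to\omega.\tag{15}$$

If $\omega=0$, then $f(x)\le h(x)\le Cx^\eta$ near $0$. Moreover, (14) with $y=\bar s\,k(x)$ gives $f^{-\sigma}\ge ck^{-\eta\sigma}$.

If $\omega=\infty$, then $U'(f)=q(k)/k\le C/k$, so $f\ge ck^{1/\sigma}$ for large $x$. Since $f+k=h$ and $\sigma>1$, also $f\ge ch^{1/\sigma}$. This proves (15).

Put $\chi=\tilde U'/U'$. By (5), near $\omega$,
$$\tilde m(x)=\chi(f(x))\,m(x),\qquad\tilde q(k(x))=\chi(f(x))\,q(k(x)).$$
If $\tilde\sigma\ne\sigma$, then $\chi$ is negligible, after interchanging the problems if necessary. By (15), $\tilde m$ is then negligible, which contradicts (3) for $\tilde m_0$.

So $\tilde\sigma=\sigma$. After multiplying $\tilde U$ by a constant, $\chi-1$ is negligible. By (15), so are $\tilde m-m$ and $\tilde q-q$. Lemma 5.4 gives $\tilde\lambda=\lambda$.

**b)** By a) and the EE, the strictly decreasing functions $p=U'\circ f$ and $\tilde p=\tilde U'\circ f$ are both fixed by the positive operator
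$$L\phi(x)=\alpha E[\xi\,h'(\xi k(x))\,\phi(\xi k(x))].$$
With the normalization above, $\tilde p/p\to1$ at $\omega$. Since $f$ maps onto $(0,\infty)$, it suffices to show that $\tilde p/p$ is constant.

*Step 1: a lower bound for investment.* Choose $\theta\in(\gamma_2,1)$ with $\theta(1-\gamma_2)>(1-\theta)R$. Suppose that $x$ is small and $\bar s\,k(x)\le x^\theta$. Since $h(x)\ge cx^{\gamma_2}$, it follows that $f(x)\ge h(x)/2$.

Apply (14) with $y=x^\theta$, using $h'(y)\ge cy^{\gamma_2-1}$, $h(x^\theta)\le x^{\theta-1}h(x)$ and Assumption 4.5 b). This gives
$$2^RU'(h(x))\ge U'(f(x))\ge c\,x^{-\theta(1-\gamma_2)+(1-\theta)R}\,U'(h(x)),$$
which is false for small $x$. Thus $k(x)\ge x^\theta/\bar s$ near $0$.

*Step 2: the ratio attains its extrema.* Let $\psi(x)=1+x^{-n}$, where $n>\max\{R+1,\theta/(1-\theta)\}$. By (5), (8) and (10), $p,\tilde p\le C\psi$. By Assumption 4.5,
$$L\psi\le C(k^{\gamma_1-1}+k^{\gamma_2-1})(1+k^{-n}).$$
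The right-hand side tends to $0$ as $x\to\infty$. By Step 1, it is $O(x^{-\theta(n+1)})=o(x^{-n})$ as $x\to0$. So $L\psi\le\psi/2$ outside a compact interval $K\subset(0,\infty)$.

Let $t=\max_K\tilde p/p$ and $g=(\tilde p-tp)^+$. Then $g=0$ on $K$, $g\le Lg$, and $M=\sup g/\psi$ is finite. Outside $K$, $g\le ML\psi\le M\psi/2$. Hence $M=0$, so $\tilde p/p$ attains its supremum over $(0,\infty)$. By symmetry, it attains its infimum.

*Step 3: the extrema are equal.* This step adapts the fixed-point argument of Brock and Mirman [4]. Let $t$ be either extreme value, and let $Z=\{x>0:\tilde p(x)=tp(x)\}$. This set is non-empty and closed in $(0,\infty)$. The continuous function $\tilde p-tp$ has one sign and is fixed by $L$. Therefore
$$x\in Z,\ s\in\operatorname{supp}\mu\quad\Longrightarrow\quad sk(x)\in Z.\tag{16}$$
If $\operatorname{supp}\mu$ accumulates at $\omega$, so does $Z$, and both extreme values equal $1$.

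Otherwise, consider first $\omega=0$, and let $s_*=\min\operatorname{supp}\mu>0$. The ratio $k(x)/x$ tends to $\infty$ at $0$ and to $0$ at $\infty$. So the equation $s_*k(x)=x$ has a largest positive solution $x_*$.

The function $\Gamma=L1$ is non-increasing. Now $\xi k(x_*)\ge x_*$ almost surely, and the inequality is strict with positive probability. So $p(x_*)=Lp(x_*)<\Gamma(x_*)p(x_*)$, that is, $\Gamma(x_*)>1$.

If $Z\subset(0,x_*]$, then $z=\max Z$ satisfies $\xi k(z)\le z$ almost surely, by (16). This gives $p(z)\ge\Gamma(z)p(z)$, which contradicts $\Gamma(z)\ge\Gamma(x_*)>1$. Hence $Z$ contains a point larger than $x_*$. Its iterates under $x\mapsto s_*k(x)$ stay in $Z$ and decrease to $x_*$. Thus $x_*\in Z$, and both extreme values equal $\tilde p(x_*)/p(x_*)$.

For $\omega=\infty$, take $s_*=\max\operatorname{supp}\mu$ and the smallest positive solution $x_*$. The reversed inequalities give $\Gamma(x_*)<1$ and exclude $Z\subset[x_*,\infty)$. The iterates of a point of $Z$ below $x_*$ increase to $x_*$, and the conclusion is the same. $\square$

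**Remark 5.8.** Theorem 5.1 needs $h(\infty)=\infty$. Take $\rho<0$, $U(a)=a^\rho/\rho$ and the bounded function $h(x)=(1+x^\rho)^{1/\rho}$, a model of the type solved in [2]. If $\alpha E[\xi^\rho]<1$, the optimal investment is $(\alpha E[\xi^\rho])^{1/(1-\rho)}h(x)$.

## 6. EXAMPLES

### 6.1. Example: logarithmic utility

The utility $U(a)=\ln a$ is just outside Assumption 5.2. Consider the measures $\lambda$ with $E[\xi^\delta+\xi^{-\delta}]<\infty$ for some $\delta>0$. They are admissible by (9).

**Lemma 6.1.** Suppose that the elasticity $\varepsilon(x)=xh'(x)/h(x)$ has a limit $\varepsilon_\omega$ at one end $\omega$. If two distinct measures of this class have the same optimal policy, then $h$ is a power function.

*Proof.* Scaling an investment plan by $t\in(0,1)$ gives $V(tx)\ge V(x)+\ln t/(1-\alpha)$. So $m\le1/(1-\alpha)$. By (5) and (6),
$$m(x)=\varepsilon(x)\big(1+(\lambda\star m)(k(x))\big).\tag{17}$$
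Taking upper and lower limits shows that $m\to\varepsilon_\omega/(1-\alpha\varepsilon_\omega)$ at $\omega$.

Let $\nu\ne0$ be the difference of the two measures. Fix $s>0$ and put $\phi=m(s\,\cdot)-m$. Then $\phi$ is bounded, tends to $0$ at $\omega$, and satisfies $\nu\star\phi=0$. In the variable $\ell=\ln x$, the Fourier transform of $\nu$ is analytic. So the distributional Fourier transform of $\phi$ has discrete support.

If $\phi\ne0$, convolve it with a Schwartz function whose transform isolates one point of this support. The result is non-zero and bounded, with one-point spectrum, so it has constant modulus. But it also tends to $0$ at one end, a contradiction. Thus $\phi=0$ for every $s$, and $m$ is constant. By (17), so is $\varepsilon$. $\square$

For instance, the policy determines $(\alpha,\mu)$ within this class when $h(x)=x^\gamma+\beta x$, for $0<\gamma<1$ and any $\beta>0$. For $\beta=0$ it is independent of $\mu$.

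### 6.2. Example: power utility

Let $U(a)=a^\rho/\rho$ with $\rho<1$, read as $\ln a$ when $\rho=0$. Let $h(x)=x^\gamma$ with $0<\gamma\le1$. The two examples of [9] lie on the lines $\rho=0$ and $\gamma=1$.

**Corollary 6.2.** In this family, the map from regular pairs $(\alpha,\mu)$ to optimal policies is injective if and only if $\rho\ne0$ and $\gamma\ne1$.

*Proof.* If $\gamma<1$, Theorem 5.5 applies with $\omega=0$ for $\rho>0$, and with $\omega=\infty$ for $\rho<0$.

If $\rho=0$, the policy is independent of $\mu$, by (11). If $\gamma=1$ and $\rho\neq0$, it depends only on $\alpha E[\xi^\rho]$. In that case every compactly supported $\lambda$ with $\alpha E[\xi^\rho]<1$ is regular, as is seen from pure accumulation for $\rho>0$ and from a constant saving rate close to one for $\rho<0$. $\square$

The horizon matters here. The first value iteration function is $x^{\gamma\rho}/\rho$, so the two-period optimal policy depends only on $\alpha E[\xi^{\gamma\rho}]$.

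### 6.3. Example: utility of logarithmic order

Fix $\alpha$. Let $h\in C^2((0,\infty))$ satisfy Assumptions 4.1 and 4.5 a), with $xh'(x)$ strictly increasing. One such function is $h(x)=x^{1/3}+x^{1/2}$. Define $f$ and $U$ by
$$f(x)=h(x)-\alpha xh'(x),\qquad U'(f(x))=\frac1{xh'(x)}.$$
Since $f'>0$ and $(1-\alpha)h\le f\le h$, this defines a strictly decreasing $U'$ on $(0,\infty)$. The product $aU'(a)$ is bounded away from $0$ and $\infty$. So Assumption 4.2 holds, and $U(a)=O(|\ln a|)$ at both ends.

**Lemma 6.3.** The policy $f$ is optimal for every $\mu$ with $E|\ln\xi|<\infty$.

*Proof.* Admissibility follows from (9). Let $(x_t,a_t,i_t)$ be the wealth, consumption and investment under $f$. Let $(x'_t,a'_t,i'_t)$ be those under another policy, with the same initial state and shocks. Put $z_t=x'_t/x_t-1$. Then $z_0=0$ and $z_{t+1}=i'_t/i_t-1\ge-1$. By concavity, and since $i_t=\alpha x_th'(x_t)$,
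$$U(a'_t)-U(a_t)\le U'(a_t)\big(h'(x_t)(x'_t-x_t)-(i'_t-i_t)\big)=z_t-\alpha z_{t+1}.$$
Hence $\sum_{t<n}\alpha^t(U(a'_t)-U(a_t))\le\alpha^n$. Take expectations and let $n\to\infty$. $\square$

This example shows that $o(|\ln a|)$ cannot be replaced by $O(|\ln a|)$ in Theorem 5.5. It also shows that the interval $I$ in Theorem 5.1 cannot be reduced to a point.
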